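\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\TAC}{T_{\mathrm{AC}}}
\newcommand{\TANC}{T_{\mathrm{ANC}}}
\newcommand{\TNC}{T_{\mathrm{NC}}}
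\newcommand{\Tsup}{T_{\mathrm{sup}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\renewcommand{\epsilon}{\varepsilon}

\title{Range of the minimal approximate control times of one-dimensional first-order linear hyperbolic systems with respect to the internal coupling matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one-dimensional first-order linear hyperbolic systems with distinct nonvanishing speeds, time-independent coefficients and controls on one side of the boundary.
For given speeds and an arbitrary boundary coupling matrix, we find all the values taken by the minimal times for approximate null controllability and for approximate controllability as the internal coupling matrix runs through $L^\infty$.
The finite values, when there are any, fill an explicit closed interval.
Its upper endpoint is the time found by Hu and Olive for null controllability.
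Its lower endpoint is governed by the fastest path through the system instead of the slowest, and it can be the average of two travel times.
In particular, an internal coupling can shorten these times, which it never does for null controllability.
The lower bounds rest on a division theorem for Volterra convolutions, which we deduce from theorems of Beurling--Malliavin and Wolff.
\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} 35L40, 93B05, 45D05

\section{Introduction and main result}

\subsection{Problem description}

We study the control system
\begin{equation}\label{syst}
\begin{dcases}
\partial_t y(t,x)+\Lambda(x)\partial_x y(t,x)=M(x)y(t,x),\\
y_-(t,1)=u(t),\quad y_+(t,0)=Qy_-(t,0),\\
y(0,x)=y^0(x),
\end{dcases}
\qquad t>0,\ x\in(0,1).
\end{equation}
The state $y=(y_-,y_+)$ takes values in $\R^m\times\R^p$, with $m,p\geq1$ and $n=m+p$.
The matrix $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ is Lipschitz and
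\begin{equation}\label{speeds}
\lambda_1<\dots<\lambda_m<0<\lambda_{m+1}<\dots<\lambda_n\quad\text{on }[0,1].
\end{equation}
The internal coupling matrix is $M\in L^\infty(0,1)^{n\times n}$ and the boundary coupling matrix is $Q\in\R^{p\times m}$.
Each $y^0\in L^2(0,1)^n$ and $u\in L^2(0,T)^m$ determine one solution along the characteristics. It lies in $C^0([0,T];L^2(0,1)^n)\cap C^0([0,1];L^2(0,T)^n)$, see \cite[Section 2]{HO22}.

\begin{definition}
System \eqref{syst} is:
\begin{itemize}
\item \textbf{approximately controllable (AC) in time $T$} if, for each $y^0$, the set of states $y(T,\cdot)$ obtained as $u$ varies is dense in $L^2(0,1)^n$;
\item \textbf{approximately null controllable (ANC) in time $T$} if, for each $y^0$, the closure of this set contains $0$;
\item \textbf{null controllable (NC) in time $T$} if, for each $y^0$, this set contains $0$.
\end{itemize}
The infima of the corresponding times $T>0$ are denoted by $\TAC(M)$, $\TANC(M)$, $\TNC(M)\in[0,+\infty]$.
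\end{definition}

The matrices $\Lambda$ and $Q$ are fixed throughout.
Hu and Olive \cite{HO22} computed the extreme values of $M\mapsto\TNC(M)$. They found that the smallest one is $\TNC(0)$, so that an internal coupling can only slow down null controllability.
We ask whether this remains true when an arbitrarily small error is allowed at the final time and, if not, how much time a coupling can save.

The answer is expressed with the transport times
\[
T_i=\int_0^1\frac{d\xi}{|\lambda_i(\xi)|}\quad(1\leq i\leq n),\qquad T_i=0\quad(i>n).
\]
We often write $P_i=T_{m+i}$ for $i\geq1$. By \eqref{speeds},
\[
T_1<\dots<T_m,\qquad P_1>\dots>P_p>0=P_{p+1}=P_{p+2}=\cdots.
\]

\subsection{The $LCU$ decomposition and the channels}

By \cite[Section 1.2]{HO22}, we can write
\begin{equation}\label{LCU}
LQU=Q^0,
\end{equation}
where $L$ is lower triangular and invertible, $U$ is upper triangular with unit diagonal, and $Q^0$ is a matrix of zeros and ones with at most one $1$ in each row and each column.
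The matrix $Q^0$ is unique.
The positions $(r_1,c_1),\dots,(r_\rho,c_\rho)$ of its ones, with $r_1<\dots<r_\rho$, are called the \emph{pivots} of $Q$.
We denote by $\rho_0\geq0$ the largest integer such that the first $\rho_0$ rows of $Q$ are linearly independent.

For $1\leq j\leq m$ we set
\[
S_j=\begin{cases}T_{m+r_k}&\text{if }j=c_k,\\ 0&\text{if }j\notin\{c_1,\dots,c_\rho\}.\end{cases}
\]
When $M=0$ and $Q=Q^0$, a signal sent by $u_j$ stays in the domain for a time $T_j+S_j$. We call its path the $j$-th \emph{channel}.
The duration of the shortest channel is
\[
\ell=\min_{1\leq j\leq m}(T_j+S_j).
\]

\subsection{Literature}

Russell \cite{Rus78} showed that \eqref{syst} is always NC in time $T_m+T_{m+1}$, and exactly controllable in that time when $\rank Q=p$.
Weck \cite{Wec82} computed $\TNC(0)$.
Coron and Nguyen \cite{CN19,CN21} lowered Russell's bound for generic $Q$.
When $\rank Q=p$, Hu and Olive \cite{HO21a} proved that the minimal time for exact or null controllability is $\max_j(T_j+S_j)$ for every $M$. This is the duration of the longest channel.

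The closest work to ours is \cite[Theorem 1.11]{HO22}. It states that, for every $Q$,
\begin{align}
\min_M\TNC(M)&=\TNC(0)=\max\Big\{\max_j(T_j+S_j),\ T_{m+1}\Big\},\notag\\
\max_M\TNC(M)&=\Tsup:=\max\Big\{\max_{1\leq k\leq\rho_0}(T_{m+k}+T_{c_k}),\ T_{m+\rho_0+1}+T_m\Big\}.\label{Tsup}
\end{align}
For rank deficient $Q$, the time $\TNC(M)$ has been determined for $n=2$ by means of the Titchmarsh convolution theorem \cite{HO21b}. It has since been found for several classes of larger systems \cite{HO25,HO26a,HOX26}. The survey \cite{HO26b} describes these developments.

The works above deal with exact and null controllability.
For approximate controllability, Chitour, Fueyo, Mazanti and Sigalotti \cite{CFMS23} considered transport equations coupled through the boundary. They gave controllability criteria and bounded the control time by the sum of all the transport times.
To our knowledge, the ranges of $\TAC$ and $\TANC$ with respect to $M$ have not been determined in the literature.

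\subsection{Main result and comments}

Recalling that $T_i=0$ for $i>n$, we define
\[
\theta_0=\max\Big\{\ell,\ \frac{\ell+T_{2m}}{2},\ T_{2m+1}\Big\},
\qquad
\theta_1=\min_{1\leq j\leq m}\big(T_j+\max\{S_j,T_{2m}\}\big).
\]

\begin{theorem}\label{main}
Let $\Lambda$ be diagonal, Lipschitz and satisfy \eqref{speeds}, and let $Q\in\R^{p\times m}$ be arbitrary.
\begin{enumerate}[(i)]
\item We have
\[
\big\{\TANC(M)\ \big|\ M\in L^\infty(0,1)^{n\times n}\big\}=[\theta_0,\Tsup].
\]
\item We have
\[
\big\{\TAC(M)\ \big|\ M\in L^\infty(0,1)^{n\times n}\big\}=
\begin{cases}
[\theta_1,\Tsup]&\text{if }\rank Q=p,\\
[\theta_1,\Tsup]\cup\{+\infty\}&\text{if }\rank Q<p\leq m,\\
\{+\infty\}&\text{if }p>m.
\end{cases}
\]
\end{enumerate}
\end{theorem}

If $p<m$ or $\rank Q=p$, then $\theta_0=\theta_1=\ell$.
In particular, when $\rank Q=p$, both ranges are
\[
\Big[\min_j(T_j+S_j),\ \max_j(T_j+S_j)\Big],
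\]
while the minimal exact control time always equals the right endpoint.

Invariance with respect to $M$ is therefore much rarer than it is for null controllability.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, the map $M\mapsto\TANC(M)$ is constant if, and only if, $(k,k)$ is a pivot of $Q$ for every $k\leq\min\{m,p\}$ and
\[
T_1+T_{m+1}=T_2+T_{m+2}=\dots=T_m+T_{2m}.
\]
\end{corollary}

\begin{example}\label{ex3}
Let $m=2$, $p=1$, $Q=(1\ \ 0)$ and $\Lambda=\mathrm{diag}(-1,-1/N,1)$ with $N>2$.
Then $\TNC(M)=N$ for all $M$, whereas $\TAC$ takes every value in $[2,N]$.
So the system can be AC long before the slow wave has crossed the domain.

To see why, let $m_{21}(x)=e^{-x^2}$ be the only nonzero entry of $M$, and let $y^0=0$ and $2<T<N$.
A control $u_1$ supported in $(0,T-2)$ gives $y_1(T)=y_3(T)=0$.
At the points $x<1-T/N$, which $u_2$ cannot influence, it gives
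\[
y_2(T,x)=\frac{N}{N-1}\int_0^{T-2}m_{21}\Big(\frac{Nx+T-1-t}{N-1}\Big)u_1(t)\,dt.
\]
These functions are dense in $L^2(0,1-T/N)$, by the argument of Proposition \ref{square} below.
\end{example}

\begin{example}\label{ex2}
Let $m=p=1$ and $Q=0$.
The range of $\TANC$ is
\[
\Big[\max\Big\{T_1,\frac{T_1+T_2}{2}\Big\},\ T_1+T_2\Big],
\]
and $\TAC$ takes only the two values $T_1+T_2$ and $+\infty$.
Here too the control acts on $y_2$ only through the coupling. Yet no bounded coupling, however irregular, makes the system AC in a time $T<T_1+T_2$.
This rigidity is the most delicate part of the theorem.
\end{example}

\begin{example}
Let $m=3$, $p=4$ and let $Q$ have the pivots $(1,2),(2,3),(4,1)$, like the matrix $Q_1$ in \cite{HO22}.
Then $\TNC(M)=\Tsup=\max\{T_2+T_4,T_3+T_5\}$ for all $M$, while
\[
\min_M\TANC(M)=\max\Big\{T_1+T_7,\ \frac{T_1+T_6+T_7}{2}\Big\}.
\]
\end{example}

\begin{remark}
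Each value in Theorem \ref{main} is attained by strictly lower triangular matrices $M$ of arbitrarily small norm (Remark \ref{small}).
The theorem does not say whether a system is controllable at its minimal time.
\end{remark}

\subsection{Outline of the proof}

\begin{enumerate}[1)]
\item In Section \ref{sec conv} we describe \eqref{syst} by a pair of convolution matrices, starting from the backstepping form of \cite{HDMVK16,HVDMK19,HO22}. We also show that every such pair comes from some $M$.
\item In Section \ref{sec lower} we prove that the minimal times lie in the stated sets. The key point is that the final state determines continuously a part of the past of $y_-(\cdot,0)$, once this trace is convolved with a suitable function of small support. A compactness-uniqueness argument then gives the lower bounds.
\item In Section \ref{sec constr} we prove that every value is attained. We treat invertible $Q$ with truncated Gaussian couplings, and we reduce the general case to this one.
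\item Appendix \ref{app} contains the proof of the division theorem used in step 2).
\end{enumerate}

\section{Reduction to convolution systems}\label{sec conv}

\subsection{Notations}

We set $\phi_i(x)=\int_0^x d\xi/|\lambda_i(\xi)|$. We write $\one_\sigma$ for the indicator function of $(\sigma,+\infty)$ and $e_j$ for the vectors of the canonical basis.

Let $\cA_0$ be the space of real functions in $L^\infty_{\mathrm{loc}}(\R)$ that vanish on $(-\infty,0)$, and let $\cA=\R\delta+\cA_0$. This is a commutative algebra for the convolution.
By the Neumann series, a square matrix of the form $\delta\,\Id+a$, where $a$ has entries in $\cA_0$, has an inverse of the same form.

Put $\nu(a)=\inf\supp a$, with $\nu(0)=+\infty$.
The Titchmarsh theorem \cite{Tit26} states that $\nu(a*b)=\nu(a)+\nu(b)$. In particular, $\cA$ is an integral domain.
For $a\in\cA\setminus\{0\}$ and $\eta$ supported in $[0,+\infty)$, we have
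\begin{equation}\label{causal}
\norm{a*\eta}_{L^2(0,\nu(a)+P)}\leq C_{a,P}\norm{\eta}_{L^2(0,P)}.
\end{equation}

From now on the final time is placed at $t=0$.
Let $\cV$ be the space of functions in $L^2_{\mathrm{loc}}(\R)^m$ that vanish near $-\infty$. For $v\in\cV$, let $\check v(s)=v(-s)\one_0(s)$ be its reversed past.
We introduce
\begin{gather*}
W_T=\{w\in\cV\mid w_j=0\text{ on }(-\infty,T_j-T)\text{ for all }j\},\\
X=L^2(0,T_m)^m\times\prod_{i=1}^pL^2(0,P_i),\qquad
X^\sigma=\{(0,\eta)\in X\mid \eta=0\text{ on }(0,\sigma)\}.
\end{gather*}
Since $T_1<\dots<T_m$, every invertible upper triangular constant matrix maps $W_T$ onto itself.

\begin{definition}\label{def pair}
A \emph{$Q$-pair} is a pair $(A,H)$ with $A\in\delta\,\Id+\cA_0^{m\times m}$ and $H\in\delta\,Q+\cA_0^{p\times m}$.
Denoting by $H_i$ the rows of $H$, we set
\[
\Psi v=\Big(v|_{(0,T_m)},\ \big((H_i*\check v)|_{(0,P_i)}\big)_{1\leq i\leq p}\Big)\in X,\qquad
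R_T=\Psi(A*W_T),\qquad R_\infty=\Psi\cV.
\]
We say that the pair \emph{describes} a control system if, for every $T>0$,
\[
\text{AC in time }T\iff\overline{R_T}=X,\qquad
\text{ANC in time }T\iff R_\infty+X^T\subset\overline{R_T}.
\]
\end{definition}

\subsection{Correspondence between couplings and pairs}

\begin{theorem}\label{model}
\begin{enumerate}[(i)]
\item For every $M$, system \eqref{syst} is described by some $Q$-pair.
\item Every $Q$-pair describes system \eqref{syst} for some $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}[1),wide]
\item \emph{A sufficient condition.}
Consider \eqref{syst} with the right-hand side replaced by $M(x)y(t,x)+G(x)y_-(t,0)$, where $G\in L^\infty(0,1)^{n\times m}$ and the last $p$ columns of $M$ are zero.
For $u\in\cV$, let $y$ be the solution on $\R\times(0,1)$ that vanishes near $t=-\infty$. Set
\[
v=y_-(\cdot,0),\qquad w_j=u_j(\cdot-T_j).
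\]
Thus $w\in W_T$ means that $u=0$ before time $-T$.
Define $\hat y=(\hat y_-,\hat y_+)\in X$ by $\hat y_i=y_i(0,\phi_i^{-1}(\cdot))$ on $(0,T_i)$ for all $i$, and by $\hat y_j=w_j$ on $(T_j,T_m)$ for $j<m$.

We claim that $(A,H)$ describes the system as soon as, for all $u$,
\begin{equation}\label{suff}
v=A*w,\qquad \hat y=J\Psi v,
\end{equation}
where $J$ is an automorphism of $X$ equal to the identity on $X^0$.

Let $\cR_T$ be the set of states reachable from $0$ in time $T$, and let $\cR_\infty=\bigcup_T\cR_T$.
The values of $w_j$ on $(T_j,T_m)$ are future values of the control. They are free and do not affect $y(0,\cdot)$.
Hence, for $T\leq+\infty$, the set $JR_T$ is identified with $\cR_T\times\prod_{j<m}L^2(T_j,T_m)$. This proves the criterion for AC.

The first component of $J\Psi$ is onto. So every initial datum is the sum of an element of $\cR_\infty$ and of a datum with $y^0_-=0$.
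With $u=0$, the latter is simply transported.
The states obtained after a time $T$, from all data and all controls, therefore form the set
\[
\cR_\infty+\{y\mid y_-=0,\ y_{m+i}(x)=0\text{ whenever }\phi_{m+i}(x)<T\}.
\]
ANC means that this set is contained in $\overline{\cR_T}$. This proves the claim.

\item \emph{Proof of (i).}
By \cite[Proposition 3.1 and Theorem 3.2]{HO22}, there are a bounded $G$ and an automorphism of $L^2(0,1)^n$ that maps the solutions of \eqref{syst} onto those of the system with right-hand side $G(x)y_-(t,0)$.
Such a map preserves AC and ANC in each time.

For the new system, let $\gamma_{ij}=g_{ij}\circ\phi_i^{-1}$ on $(0,T_i)$ and $\gamma_{ij}=0$ elsewhere. Let $\gamma_-$ be the first $m$ rows of $\gamma$ and $\gamma_+$ the last $p$ rows.
Integration along the characteristics gives
\[
w=v-\gamma_-*v,\qquad \hat y_-=v-\gamma_-*(\one_0v),\qquad \hat y_+=(\delta\,Q+\gamma_+)*\check v.
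\]
So \eqref{suff} holds with $A=(\delta\,\Id-\gamma_-)^{-1}$ and $H=\delta\,Q+\gamma_+$.

\item \emph{Proof of (ii): normalization of $A$.}
Let $D=A^{-1}$, so that $A*W_T=\{v\mid D*v\in W_T\}$.
None of these sets changes if we convolve a row of $D$ with an element of $\delta+\cA_0$.
Nor do they change if we add $g*(\text{row }j)$ to row $i\neq j$, where $g\in\cA_0$ and $\nu(g)\geq T_i-T_j$.

The last condition is void for $j>i$. Gaussian elimination, starting from the last column, thus makes $D$ lower triangular with $d_{ii}=\delta$.
Next, for each $i$ and for $j=i-1,\dots,1$ in turn, we subtract $(\one_{T_i-T_j}d_{ij})*(\text{row }j)$ from row $i$.
We may therefore also assume that $\supp d_{ij}\subset[0,T_i-T_j]$ for $j<i$.

\item \emph{Choice of the first $m$ rows of $M$.}
We take $m_{ij}=0$ unless $j<i$ and $j\leq m$, and we write $\mu_{ij}=m_{ij}/\lambda_i$.
For $i\leq m$,
\[
y_i(t,x)=v_i(t+\phi_i(x))+\sum_{k<i}\int_0^x\mu_{ik}(\xi)\,y_k(t+\phi_i(x)-\phi_i(\xi),\xi)\,d\xi.
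\]
For $j<i\leq m$, the derivative of $\phi_i-\phi_j$ has a positive lower bound by \eqref{speeds}. By induction on $i$,
\begin{equation}\label{yminus}
y_i(t,x)=v_i(t+\phi_i(x))+\sum_{j<i}\int\kappa_{ij}(x,s)\,v_j(t+\phi_i(x)-s)\,ds.
\end{equation}
Here $\kappa_{ij}$ is bounded and vanishes unless $0<s<\phi_i(x)-\phi_j(x)$. For such $s$,
\[
\kappa_{ij}(x,s)=\frac{\mu_{ij}}{\phi_i'-\phi_j'}\big((\phi_i-\phi_j)^{-1}(s)\big)
+\sum_{j<k<i}\int_0^x\mu_{ik}(\xi)\,\kappa_{kj}\big(\xi,s-\phi_i(\xi)+\phi_k(\xi)\big)\,d\xi.
\]
The sum only involves entries $\mu_{i'j'}$ with $i'-j'<i-j$.
By induction on $i-j$, we can choose $\mu_{ij}\in L^\infty(0,1)$ such that $\kappa_{ij}(1,\cdot)=d_{ij}$.

Taking $x=1$ in \eqref{yminus} now gives $w=D*v$.
The same formula shows that $\hat y_i-v_i$ is a bounded linear function of $(v_j|_{(0,T_m)})_{j<i}$. Hence $v|_{(0,T_m)}\mapsto\hat y_-$ is an automorphism.

\item \emph{Choice of the last $p$ rows of $M$.}
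For $i>m$,
\[
y_i(0,x)=(Qv)_{i-m}(-\phi_i(x))+\sum_{k\leq m}\int_0^x\mu_{ik}(\xi)\,y_k(\phi_i(\xi)-\phi_i(x),\xi)\,d\xi.
\]
By \eqref{yminus}, the sum equals $\sum_{j\leq m}\int_0^{\phi_i(x)+T_m}\kappa_{ij}(x,s)v_j(s-\phi_i(x))\,ds$, where
\[
\kappa_{ij}(x,s)=\frac{\mu_{ij}}{\phi_i'+\phi_j'}\big((\phi_i+\phi_j)^{-1}(s)\big)
+\sum_{j<k\leq m}\int_0^x\mu_{ik}(\xi)\,\kappa_{kj}\big(\xi,\phi_i(\xi)+\phi_k(\xi)-s\big)\,d\xi,
\]
the first term being present only for $s<\phi_i(x)+\phi_j(x)$.

The integrand vanishes unless $\phi_i(\xi)+\phi_j(\xi)<s$. Therefore $\kappa_{ij}(x,s)=\kappa_{ij}(1,s)$ for $s<\phi_i(x)$.
We choose $\mu_{ij}$, for $j=m,\dots,1$ in turn, so that $\kappa_{ij}(1,\cdot)$ agrees on $(0,T_i)$ with the $(i-m,j)$ entry of $H-\delta\,Q$.
Splitting the integral at $s=\phi_i(x)$, we find that $\hat y_+-H*\check v$ is a bounded linear function of $v|_{(0,T_m)}$.
Together with step 4), this gives \eqref{suff}.\qedhere
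\end{enumerate}
\end{proof}

\section{Bounds for the minimal times}\label{sec lower}

\subsection{A division theorem}

A convolution operator of the first kind has no bounded inverse. The next result provides a substitute, in which $\delta$ is replaced by a function of arbitrarily small support.

\begin{theorem}\label{division}
Let $P>0$ and let $c\in L^2(0,P)$ be real with $\inf\supp c=0$.
For every $\epsilon>0$, there exist real functions $z\in L^2(0,P)$ and $f\in L^2(\R)$ such that
\[
c*z=f\ \text{ on }(0,P),\qquad f\neq0,\qquad\supp f\subset[0,\epsilon].
\]
\end{theorem}

The Titchmarsh theorem only gives that the range of $z\mapsto c*z$ is dense, which would not be enough below.
The proof of Theorem \ref{division} is independent of the rest of the paper and is given in Appendix \ref{app}.

\subsection{A lower bound by compactness-uniqueness}

Compactness-uniqueness arguments are used in \cite{HO21a,CN21,HO22} to establish controllability. We use one on the direct system to rule it out.

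\begin{proposition}\label{lower}
Let $(A,H)$ be a $Q$-pair, and let $\beta\geq0$ and $\tilde P_1\geq\dots\geq\tilde P_p>0$. For $\eta$ supported in $[0,+\infty)$, set
\[
N(\eta)=\norm{\eta}_{L^2(0,\beta)}+\sum_{i=1}^p\norm{H_i*\eta}_{L^2(0,\tilde P_i)}.
\]
Assume that, for every $\epsilon>0$, there are $C>0$ and a nonzero $f\in L^2(\R)$ supported in $[0,\epsilon]$ such that
\begin{equation}\label{hyp}
N(f*\check v)\leq C\norm{\Psi v}_X,\qquad\forall v\in\cV.
\end{equation}
If $R_\infty\subset\overline{R_T}$, then
\[
T\geq\theta:=\min\Big\{\min_{1\leq k\leq\rho}(T_{c_k}+\tilde P_{r_k}),\ \min_{j\notin\{c_1,\dots,c_\rho\}}(T_j+\beta)\Big\},
\]
where $j$ runs through $\{1,\dots,m\}$ and an empty minimum is omitted.
\end{proposition}

\begin{proof}
\begin{enumerate}[1),wide]
\item We first show that, for $0<T'<\theta$,
\begin{equation}\label{coercive}
\norm{v}_{L^2(-\infty,T_m)}\leq C\big(\norm{v}_{L^2(0,T_m)}+N(\check v)\big),\qquad\forall v\in A*W_{T'}.
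\end{equation}

Suppose first that $(A,H)=(\delta\,\Id,\delta\,Q)$. Then $\tilde v=U^{-1}v$ lies in $W_{T'}$.
By \eqref{LCU}, $\tilde v_{c_k}$ is a linear combination of the $(Qv)_i$ with $i\leq r_k$.
So the right-hand side of \eqref{coercive} controls $\tilde v_{c_k}$ on $(-\tilde P_{r_k},T_m)$. It also controls every $\tilde v_j$ on $(-\beta,T_m)$.
Since $T'<\theta$, it controls each $\tilde v_j$ on $(T_j-T',T_m)$, and \eqref{coercive} follows.

For a general pair, the additional terms are integral operators with bounded kernels on bounded intervals, applied to $w=A^{-1}*v$.
Thus \eqref{coercive} holds up to a compact remainder.
Let $K_{T'}$ be the space of restrictions to $(-\infty,T_m)$ of those $v\in A*W_{T'}$ for which the right-hand side of \eqref{coercive} vanishes.
Then $K_{T'}$ is finite dimensional for every $T'<\theta$, and it suffices to prove that $K_{T'}=\{0\}$.

Let $v\in K_{T'}$ be nonzero and extend it by zero. The extension lies in $A*W_{T'}$, because this space contains every function of $\cV$ supported in $[T_m,+\infty)$.
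Fix $T''\in(T',\theta)$. For $0<s<T''-T'$, the translate $v(\cdot+s)$ lies in $A*W_{T''}$ and vanishes for $t>0$. Its reversed past is $\check v(\cdot-s)$, so it belongs to $K_{T''}$.
These translates are linearly independent, which is a contradiction.

\item Assume now that $R_\infty\subset\overline{R_T}$ and $T<\theta$.
Choose $\epsilon$ with $T+2\epsilon<\theta$ and a corresponding $f$. Let $b=\sup\supp f$.
For $v\in\cV$, put
\[
(\Gamma v)(t)=\int f(s)v(t+s)\,ds.
\]
The operator $\Gamma$ commutes with $A*$ and maps $W_{T'}$ into $W_{T'+b}$.
Fix $w\in W_{T+\epsilon}\setminus W_T$. By the Titchmarsh theorem,
\begin{equation}\label{notin}
\Gamma w\notin W_{T+b}.
\end{equation}

By assumption, there are $w^k\in W_T$ such that $v^k=A*(w^k-w)$ satisfies $\Psi v^k\to0$.
Changing $w^k$ on $(T_m,+\infty)$, we may assume that $v^k$ vanishes there.
Write $v^k=a^k+d^k$ with $a^k=\one_0v^k$.

On the one hand, $a^k\to0$ in $L^2(\R)$, and so $\Gamma a^k\to0$ in $L^2(\R)$.
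On the other hand, $\Gamma d^k$ vanishes for $t>0$ and its reversed past is $f*\check v^k$. By \eqref{hyp}, $N(f*\check v^k)\to0$.
Hence the right-hand side of \eqref{coercive}, written for $\Gamma v^k\in A*W_{T+2\epsilon}$, tends to $0$.

It follows that $\Gamma v^k\to0$ in $L^2(-\infty,T_m)$. Applying $A^{-1}*$, we get $\Gamma w^k\to\Gamma w$ in the same space.
Since $\Gamma w^k\in W_{T+b}$, this contradicts \eqref{notin}.\qedhere
\end{enumerate}
\end{proof}

\subsection{Recovering the past from the final state}

By \eqref{causal}, assumption \eqref{hyp} always holds with $\beta=0$ and $\tilde P_i=P_i$. When $p\geq m$, controllability itself forces it to hold on longer intervals.

\begin{proposition}\label{recover}
Let $(A,H)$ be a $Q$-pair such that $X^\sigma\subset\overline{R_\infty}$ for some $\sigma\geq0$.
\begin{enumerate}[(i)]
\item We have $\sigma\geq P_{m+1}$.
\item If $\sigma<P_m$, then the assumptions of Proposition \ref{lower} on $\beta$, $\tilde P_i$ and $f$ hold with
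\[
\beta=P_m-\sigma,\qquad \tilde P_i=P_i\quad(i\leq m),\qquad\tilde P_i=P_i+\beta\quad(m<i\leq p).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}[1),wide]
\item Let $H_{p+1},\dots,H_{p+m}$ be the rows of $\delta\,\Id$, and recall that $P_i=0$ for these indices.
Consider a relation $\sum_{i=1}^{p+m}b_i*H_i=0$, where the $b_i\in\cA$ are not all zero. We claim that
\begin{equation}\label{relation}
\nu(b_k)+\sigma\geq\min_i\big(\nu(b_i)+P_i\big)\qquad\text{whenever }P_k>\sigma.
\end{equation}
Call $t_0$ the right-hand side. For $(\alpha,\eta)\in X$, extend each $\eta_i$ by zero.
By \eqref{causal}, every $(\alpha,\eta)\in R_\infty$ satisfies $\sum_{i\leq p}b_i*\eta_i=0$ on $(0,t_0)$. This identity passes to $\overline{R_\infty}$, and hence to $X^\sigma$.
Take $\eta_k=\one_\sigma$ on $(0,P_k)$ and all the other components zero. The Titchmarsh theorem then gives \eqref{relation}.

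\item Suppose that $\sigma<P_{m+1}$.
Since $\cA$ is an integral domain, the $m+1$ rows $H_1,\dots,H_{m+1}\in\cA^m$ satisfy a nontrivial relation.
An index $k$ that minimizes $\nu(b_k)$ violates \eqref{relation}. This proves (i).

\item Let $\sigma<P_m$, so that $p\geq m$. By (i), we have $P_{m+1}+\beta\leq P_m$, so the $\tilde P_i$ are nonincreasing.

Let $\bar H$ be the matrix of the first $m$ rows of $H$, and let $\Delta=\det\bar H\in\cA$.
Adding $\lambda\one_{P_1}\Id$ to $\bar H$ changes neither $\Psi$ nor $N$. It turns $\Delta$ into a polynomial in $\lambda\in\R$ with nonzero leading coefficient. We may thus assume that $\Delta\neq0$.

Fix $i\in\{m+1,\dots,p+m\}$ with $H_i\neq0$, and let $(b_1,\dots,b_m)=H_i*\operatorname{adj}\bar H$. Then
\begin{equation}\label{cramer}
\sum_{k=1}^mb_k*H_k=\Delta*H_i\neq0.
\end{equation}
Set $\nu_b=\min_k\nu(b_k)$. By \eqref{relation},
\[
\nu_b+\sigma\geq\min\{\nu_b+P_m,\ \nu(\Delta)+P_i\}.
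\]
As $\sigma<P_m$, this forces $\nu_b+\sigma\geq\nu(\Delta)+P_i$, that is, $\nu_b+P_m\geq\nu(\Delta)+P_i+\beta$.
From \eqref{cramer} and \eqref{causal} we deduce
\[
\norm{\Delta*H_i*\check v}_{L^2(0,\nu(\Delta)+P_i+\beta)}\leq C\norm{\Psi v}_X.
\]
The function $c=(\one_0*\Delta)(\cdot+\nu(\Delta))$ belongs to $\cA_0$, has $\nu(c)=0$, and satisfies
\[
\norm{c*H_i*\check v}_{L^2(0,P_i+\beta)}\leq C\norm{\Psi v}_X.
\]
Apply Theorem \ref{division} to $c$ with $P=P_1$. Convolving with $z$, we obtain the same estimate with $f$ in place of $c$, and $f$ does not depend on $i$.

For $m<i\leq p$ this bounds the $i$-th term of the sum in $N(f*\check v)$. The indices $i>p$ bound $\norm{f*\check v}_{L^2(0,\beta)}$. The terms with $i\leq m$ are bounded by \eqref{causal}.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of the inclusions ``$\subset$'' in Theorem \ref{main}}

Fix $M$ and a $Q$-pair that describes \eqref{syst}.

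\begin{itemize}
\item Assume that the system is ANC in time $T$.
Proposition \ref{lower} with $\beta=0$ and $\tilde P_i=P_i$ gives $T\geq\ell$.
Proposition \ref{recover} applies with $\sigma=T$ and gives $T\geq P_{m+1}$.

If $T\geq P_m$, then $2T\geq\ell+P_m$.
If $T<P_m$, we apply Proposition \ref{lower} with the parameters of Proposition \ref{recover}, so that $\beta=P_m-T$.
In the definition of $\theta$, the terms with $r_k\leq m$ exceed $P_m$, and hence $T$. All the other terms have the form $T_j+S_j+\beta$.
Therefore $T\geq\ell+\beta$, which is again $2T\geq\ell+P_m$.

Using \eqref{Tsup}, we conclude that
\[
\theta_0\leq\TANC(M)\leq\TNC(M)\leq\Tsup.
\]

\item Assume that the system is AC in time $T$.
Proposition \ref{recover} applies with $\sigma=0$. It gives $P_{m+1}=0$, that is, $p\leq m$.
If $p<m$, then $T\geq\ell=\theta_1$.
If $p=m$, Proposition \ref{lower} with $\beta=P_m$ gives $T\geq\theta_1$.

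Moreover $\overline{R_\infty}=X$, so the two criteria of Definition \ref{def pair} coincide in every time. Hence $\TAC(M)=\TANC(M)\leq\Tsup$.

\item If $\rank Q=p$, the system is exactly controllable in large time \cite{Rus78,HO21a}, and so $\TAC(M)<+\infty$.\qed
\end{itemize}

\section{Couplings with a prescribed minimal time}\label{sec constr}

\subsection{Invertible boundary coupling matrices}

In this subsection we use Definition \ref{def pair} with an invertible matrix $Q'\in\R^{m\times m}$ and arbitrary lengths $P'_1\geq\dots\geq P'_m\geq0$. The corresponding objects carry a prime.
In particular, $S'_j=P'_r$ if $(r,j)$ is a pivot of $Q'$. We put $\ell'_j=T_j+S'_j$.

We say that $(\alpha,\psi)\in X'$ is \emph{regular} if each $\psi_i$ is smooth on $[0,P'_i]$ and vanishes near $P'_i$.

\begin{proposition}\label{square}
For every $\tau\in[\min_j\ell'_j,\max_j\ell'_j]$, there is a $Q'$-pair $(A,H')$ such that:
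\begin{enumerate}[(i)]
\item for $T>\tau$, the space $R'_T$ is dense in $X'$;
\item for $0<T<\tau$, the space $R'_T$ is orthogonal to a nonzero regular element.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}[1),wide]
\item Let $L'Q'U'$ be the canonical form of $Q'$, as in \eqref{LCU}.
If $(\tilde A,\tilde H)$ has the required properties for this matrix, then $(U'\tilde AU'^{-1},L'^{-1}\tilde HU'^{-1})$ has them for $Q'$.
Indeed, $U'W_T=W_T$, and $(\alpha,\eta)\mapsto(U'^{-1}\alpha,L'\eta)$ is an automorphism of $X'$ whose adjoint preserves regular elements.

So we may assume that $Q'$ is a permutation matrix. We label each row by the column of its pivot. Then $Q'=\Id$, and row $j$ has length $S'_j$.

\item Let $l$ be an index for which $\ell'_l$ is minimal. For $j\neq l$, set $x_j=j(P'_1+T_m)$ and
\[
k_j(t)=\begin{cases}e^{-(t-x_j)^2}&\text{if }t<T_j+S'_l-\tau,\\0&\text{otherwise.}\end{cases}
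\]
The only nonzero entries of $A-\delta\,\Id$ and $H'-\delta\,\Id$ will be
\[
a_{jl}(t)=k_j(t)\one_0(t),\qquad h'_{jl}(t)=k_j(-t)\one_0(t)\qquad(j\neq l).
\]

We identify $(\alpha,\eta)\in X'$ with $Y\in\prod_jL^2(-S'_j,T_m)$, where $Y_j(t)=\alpha_j(t)$ for $t>0$ and $Y_j(t)=\eta_j(-t)$ for $t<0$.
Then $Y=\Psi'(A*w)$ is given by
\[
Y_l=w_l,\qquad Y_j(t)=w_j(t)+\int_{-\infty}^{\max\{t,0\}}k_j(t-s)w_l(s)\,ds\quad(j\neq l).
\]
The formulas
\[
Z_l=Y_l,\qquad Z_j(t)=Y_j(t)-\int_{-S'_l}^{\max\{t,0\}}k_j(t-s)Y_l(s)\,ds
\]
define an automorphism $Y\mapsto Z$ of $X'$. For $Y=\Psi'(A*w)$ we get
\begin{equation}\label{Z}
Z_l=w_l|_{(-S'_l,T_m)},\qquad Z_j(t)=w_j(t)+\int_{-\infty}^{-S'_l}k_j(t-s)w_l(s)\,ds.
\end{equation}

\item Let $T>\tau$, and let $z$ be orthogonal to all the elements \eqref{Z} with $w\in W_T$.
Since $\tau\geq\ell'_l$, the function $w_l$ is free on $(-S'_l,T_m)$ and on $I=(-S'_l-T+\tau,-S'_l)$.
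Varying it on the first interval gives $z_l=0$. Varying $w_j$ shows that $z_j(t)=0$ for $t>T_j-T$.

For $t<T_j-T$ and $s\in I$, we have $t-s<T_j+S'_l-\tau$. Varying $w_l$ on $I$ therefore gives
\[
\int_\R e^{-(t-s)^2}\sum_{j\neq l}z_j(t+x_j)\,dt=0,\qquad s\in I,
\]
where the $z_j$ are extended by zero.
The left-hand side is analytic in $s$, so it vanishes on $\R$.
The Fourier transform of a Gaussian has no zeros, and hence $\sum_jz_j(\cdot+x_j)=0$.
The terms of this sum have disjoint supports. Thus $z=0$, which proves (i).

\item Let $0<T<\tau$ and choose $j$ with $\ell'_j\geq\tau$.
The interval $(T_j-\tau,T_j-T)$ is contained in $(-S'_j,T_m)$.
By \eqref{Z} and the definition of $k_j$, the function $Z_j$ vanishes on it for all $w\in W_T$.
Take a nonzero $\psi\in C_c^\infty(T_j-\tau,T_j-T)$. Then $Y\mapsto\int\psi Z_j$ is a nonzero linear form that vanishes on $R'_T$.

Its $j$-th component is $\psi$. If $j\neq l$, it also has an $l$-th component, equal to $-\int\psi(t)k_j(t-s)\,dt$ for $s<0$.
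This function of $s$ is smooth and vanishes near $-S'_l$. So the form is given by a regular element.\qedhere
\end{enumerate}
\end{proof}

\subsection{General boundary coupling matrices}

In \cite{HO25}, the rank of $Q$ is increased by differentiating components of the state. We go in the opposite direction and integrate components of a system with invertible boundary coupling.

Let $q_i$ be the rows of $Q$, with $q_i=0$ for $i>p$.
A \emph{completion} of $Q$ is an invertible matrix $Q'$ whose rows $q'_1,\dots,q'_m$ are chosen in turn as follows:
\begin{itemize}
\item If $q_i\notin\operatorname{span}(q'_1,\dots,q'_{i-1})$, then $q'_i=q_i$.
\item Otherwise we say that $i$ is \emph{free}, and $q'_i$ is any row outside this span.
\end{itemize}
Write $q_i=\sum_k\alpha_{ik}q'_k$. Let $s_0$ be the largest $P_i$ such that $i>m$ and $\alpha_{im}\neq0$, with $s_0=0$ if there is no such $i$.

\begin{proposition}\label{general}
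Let $Q'$ be a completion of $Q$ and let $\sigma\in[0,P_m-s_0]$, with $\sigma=0$ if $m$ is not free.
Set $P'_i=P_i$ for $i<m$ and $P'_m=P_m-\sigma$. If
\begin{equation}\label{tau}
\tau\in[\min_j\ell'_j,\max_j\ell'_j]\qquad\text{and}\qquad\tau\geq\max\{P_{m+1},\sigma+s_0\},
\end{equation}
then $\TANC(M)=\tau$ for some $M$. If in addition $\sigma=0$ and $p\leq m$, then $\TAC(M)=\tau$ for the same $M$.
\end{proposition}

\begin{proof}
\begin{enumerate}[1),wide]
\item Let $(A,H')$ be given by Proposition \ref{square}, and put $\sigma_i=P_i-P'_i$ for $i\leq m$.
Define $E\in\cA^{p\times m}$ by $E_{ii}=\one_{\sigma_i}$ if $i$ is free, and by $E_{ik}=\alpha_{ik}\delta$ for all the other entries.
The matrix $E$ is lower triangular, and $E_{ii}=\delta$ when $i$ is not free.
Since $\alpha_{ii}=0$ for free $i$, the pair $(A,H)$ with $H=E*H'$ is a $Q$-pair. Let $M$ be given by Theorem \ref{model} (ii).

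We have $\nu(E_{ik})+P'_k\geq P_i$ for all $i,k$. For $k=m<i$, this is the condition $s_0\leq P_m-\sigma$.
By \eqref{causal}, the formula $\cE(\alpha,\eta)=(\alpha,E*\eta)$ defines a bounded operator $\cE:X'\to X$. It satisfies $\Psi=\cE\Psi'$.

\item Let $T>\tau$. Then $\overline{R_T}=\overline{\cE X'}\supset R_\infty$.

Fix $t_0\geq\max\{P_{m+1},\sigma+s_0\}$. Consider the elements $(0,\eta)\in X'$ such that $\eta_k=0$ on $(0,t_0-\sigma_k)$ for all $k$.
Their images under $\cE$ lie in $X^{t_0}$. In particular, the components of index $i>m$ vanish.
On the remaining components, $\cE$ acts as a triangular operator whose diagonal entries are the identity or a shifted integration. These entries have dense range, so the images are dense in $X^{t_0}$.

Hence $X^{t_0}\subset\overline{R_T}$. Taking $t_0=T$ gives ANC in time $T$.
If $\sigma=0$ and $p\leq m$, we can take $t_0=0$. Since $X=R_\infty+X^0$, this gives AC in time $T$.

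\item Let $0<T<\tau$, and let $(\alpha,\psi)\neq0$ be regular and orthogonal to $R'_T$.
We solve $\cE^*(\alpha,\chi)=(\alpha,\psi)$ with $\chi_i=0$ for $i>m$.
For $k=\min\{m,p\},\dots,1$ in turn, let
\[
\tilde\psi_k=\psi_k-\sum_{i>k}\alpha_{ik}\chi_i,
\]
where the $\chi_i$ are extended by zero.
If $k$ is not free, we set $\chi_k=\tilde\psi_k$.
If $k$ is free, the equation is $\int_{s+\sigma_k}^{P_k}\chi_k=\tilde\psi_k(s)$. We then set $\chi_k=-\tilde\psi_k'(\cdot-\sigma_k)$ on $[\sigma_k,P_k]$ and extend it smoothly to $[0,P_k]$ (with $\chi_k=0$ if $P'_k=0$).
At each step $\chi_k$ is smooth and vanishes near $P_k$, so the construction can continue.

The element $(\alpha,\chi)$ is orthogonal to $R_T=\cE R'_T$. It is not orthogonal to $R_\infty=\cE R'_\infty$, because $R'_\infty$ is dense in $X'$.
So the system is neither ANC nor AC in time $T$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of the inclusions ``$\supset$'' in Theorem \ref{main}}

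\begin{enumerate}[1),wide]
\item \emph{A completion with a short channel.}
Fix $j\leq m$ and let $\omega=Ue_j$.
Since $Q\omega=L^{-1}Q^0e_j$, we have $q_i\omega=0$ whenever $P_i>S_j$.
The rows that annihilate $\omega$ form a space of dimension $m-1$. We can therefore choose a completion $Q^{(j)}$ such that $q'_i\omega=0$ for all $i<m$ with $P_i>S_j$.
For this completion and any $P'_m\in[0,P_m]$, we claim that
\begin{equation}\label{short}
T_j+P'_m\leq\ell'_j\leq T_j+\max\{S_j,P'_m\}.
\end{equation}

The first inequality is clear. Let $L'Q^{(j)}U'$ be the canonical form of $Q^{(j)}$, and let $(r,j)$ be its pivot in column $j$.
Since $\omega_j=1$ and $\omega_k=0$ for $k>j$,
\[
(L'Q^{(j)}\omega)_r=(U'^{-1}\omega)_j=1.
\]
Hence $q'_i\omega\neq0$ for some $i\leq r$. Then $i=m$ or $P_i\leq S_j$. As $S'_j=P'_r\leq P'_i$, the second inequality follows.

\item \emph{A completion with a long channel.}
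Let $\sigma=0$. Every completion has the same first $\rho_0$ rows as $Q$, and hence the pivots $(k,c_k)$ for $k\leq\rho_0$.
If $c_k=m$ for one of these $k$, this already gives $\max_j\ell'_j\geq\Tsup$.

Otherwise $\rho_0<m$ and the index $\rho_0+1$ is free.
Since $e_m^{\mathsf T}U=e_m^{\mathsf T}$, the choice $q'_{\rho_0+1}=e_m^{\mathsf T}$ is allowed and creates the pivot $(\rho_0+1,m)$. Again $\max_j\ell'_j\geq\Tsup$.

\item \emph{The values $\tau\in[\theta_1,\Tsup]$.}
We take $\sigma=0$. The second condition in \eqref{tau} then follows from the first, because $\ell'_j>P_m\geq P_{m+1}\geq s_0$.
For every completion, the interval $[\min_j\ell'_j,\max_j\ell'_j]$ contains the same number
\[
\bar\ell=\frac1m\sum_{j=1}^m\ell'_j=\frac1m\sum_{j=1}^m(T_j+P_j).
\]
By \eqref{short}, one of these intervals has its left endpoint at most $\theta_1$. By step 2), one of them has its right endpoint at least $\Tsup$.
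Their union thus contains $[\theta_1,\Tsup]$.
By Proposition \ref{general}, all these values are taken by $\TANC$, and also by $\TAC$ if $p\leq m$.

\item \emph{The values $\theta_0\leq\tau<\theta_1$.}
Choose $j$ with $T_j+S_j=\ell$ and use $Q^{(j)}$.
From $T_j+S_j\leq\tau<T_j+\max\{S_j,P_m\}$ we get $S_j<P_m$ and
\[
\sigma:=T_j+P_m-\tau\in(0,P_m-S_j].
\]
The rows $q'_1,\dots,q'_{m-1}$ now span the annihilator of $\omega$. Hence $m$ is free and $s_0\leq S_j$.
Since $P'_m=\tau-T_j\geq S_j$, \eqref{short} gives $\ell'_j=\tau$.
Finally, $\tau\geq\theta_0$ gives $\tau\geq P_{m+1}$ and
\[
\sigma+s_0\leq\ell+P_m-\tau\leq\tau.
\]
So Proposition \ref{general} provides $M$ with $\TANC(M)=\tau$.

\item \emph{The value $+\infty$.}
Let $\rank Q<p$ and $M=0$. This system is described by $(\delta\,\Id,\delta\,Q)$.
Every $(\alpha,\eta)\in R_\infty$ satisfies $\eta(s)\in Q\R^m\neq\R^p$ for a.e.\ $s\in(0,P_p)$. Hence $\TAC(0)=+\infty$.\qed
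\end{enumerate}

\begin{remark}\label{small}
The proofs are unchanged if we multiply the functions $k_j$ and the entries $\one_{\sigma_i}$ of $E$ by $\epsilon>0$.
Then $A-\delta\,\Id$ and $H-\delta\,Q$ are $O(\epsilon)$ on bounded intervals. The construction in Theorem \ref{model} (ii) gives a strictly lower triangular $M$ with $\norm{M}_{L^\infty}=O(\epsilon)$.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor}]
By step 3) above, $\bar\ell$ is a value of $\TANC$. So $\Tsup\geq\bar\ell>P_m$, and therefore $\theta_0=\Tsup$ if, and only if, $\ell=\Tsup$.

The $k$-th largest of the numbers $S_j$ is at most $P_k$. Hence $\ell\leq\frac1m\sum_j(T_j+S_j)\leq\bar\ell$.
If $\ell=\Tsup$, these are equalities. Then all the $T_j+S_j$ are equal and $(S_j)$ is a permutation of $(P_1,\dots,P_m)$.
As $T_j$ increases with $j$, we get $S_j=P_j$ for all $j$, which gives the stated conditions.
Conversely, these conditions give $\ell=\Tsup$ by \eqref{Tsup}.
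\end{proof}

\appendix

\section{Proof of the division theorem}\label{app}

Let $\HH=\{\zeta=x+iy\mid y>0\}$, with Hardy spaces $H^2$ and $H^\infty$. We write $\hat f(\zeta)=\int f(t)e^{i\zeta t}\,dt$.
Besides the Paley--Wiener theorem and the canonical factorization, we use two results.

\begin{theorem}[Beurling--Malliavin \cite{BM62}; see \cite{MNH06} for this form]\label{BM}
Let $\omega\geq0$ be Lipschitz on $\R$ with $\int_\R\omega(x)(1+x^2)^{-1}dx<+\infty$.
For every $\eta>0$, there is a nonzero $f\in L^2(\R)$ supported in $[0,\eta]$ such that $|\hat f|\leq e^{-\omega}$ on $\R$.
\end{theorem}

\begin{theorem}[Wolff; see {\cite[Chapter VIII, Theorem 2.3]{Gar81}}]\label{Wolff}
If $F,\Phi_1,\Phi_2\in H^\infty$ and $|F|\leq|\Phi_1|+|\Phi_2|$ on $\HH$, then $F^3=\Phi_1G_1+\Phi_2G_2$ for some $G_1,G_2\in H^\infty$.
\end{theorem}

For a positive measure $\mu$ on $\overline\HH$, we set
\[
\Pi_\mu(\zeta)=\int\frac{d\mu(w)}{|\zeta-\bar w|^2}.
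\]
Item (iii) of the next lemma is a version of the minimum principle of Beurling and Dahlberg \cite{Beu65,Dah76}. We include a proof.

\begin{lemma}\label{potential}
\begin{enumerate}[(i)]
\item For $\zeta,\zeta'\in\HH$, we have $\Pi_\mu(\zeta')\leq(1+|\zeta-\zeta'|/y')^2\,\Pi_\mu(\zeta)$.
\item If $\mu$ is carried by a set $Z\subset\HH$ that is closed in $\mathbb C$, and $\Pi_\mu\leq K$ on $Z$, then $\Pi_\mu\leq4K$ on $\overline\HH$.
\item If $\Pi_\mu(i)<+\infty$, then $\displaystyle\iint_{\{\Pi_\mu>\eta\}}\frac{dx\,dy}{1+|\zeta|^2}<+\infty$ for every $\eta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows from $|\zeta'-\bar w|\geq y'$ and the triangle inequality.

For (ii), let $\zeta\in\overline\HH$ and let $\zeta'$ be a point of $Z$ nearest to $\bar\zeta$. For $w\in Z$,
\[
|\zeta'-\bar w|\leq|\zeta'-\bar\zeta|+|\zeta-w|\leq2|\zeta-\bar w|.
\]
Hence $\Pi_\mu(\zeta)\leq4\Pi_\mu(\zeta')$.

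For (iii), we first show that
\begin{equation}\label{weak}
|\{\Pi_\mu>\eta\}|\leq16\pi^2\mu(\overline\HH)/\eta,
\end{equation}
where $|\cdot|$ denotes the area.
Let $E\subset\HH\cap\{\Pi_\mu>\eta\}$ be compact, and write $\Pi_E$ for the potential of the area measure on $E$.
We have $\int_\R(x^2+(y+y')^2)^{-1}dx=\pi/(y+y')$. The inequalities of Young and Hilbert therefore give $\iint_E\Pi_E\leq\pi^2|E|$.
So the compact set $E'=E\cap\{\Pi_E\leq2\pi^2\}$ has area at least $|E|/2$. By (ii), $\Pi_{E'}\leq8\pi^2$ everywhere. Thus
\[
\frac\eta2|E|\leq\iint_{E'}\Pi_\mu=\int\Pi_{E'}\,d\mu\leq8\pi^2\mu(\overline\HH),
\]
which proves \eqref{weak}.

Now let $\mu_k$ be the restriction of $\mu$ to $\{2^{k-1}\leq|w|\leq2^{k+2}\}$. On the annulus $2^k\leq|\zeta|\leq2^{k+1}$,
\[
\Pi_{\mu-\mu_k}(\zeta)\leq4\int\max\{2^k,|w|\}^{-2}d\mu(w).
\]
This is less than $\eta/2$ for large $k$, by dominated convergence.
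For such $k$, \eqref{weak} shows that the part of $\{\Pi_\mu>\eta\}$ in the annulus has area at most $32\pi^2\mu_k(\overline\HH)/\eta$.
We conclude because $\sum_{k\geq0}4^{-k}\mu_k(\overline\HH)\leq C\,\Pi_\mu(i)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{division}]
We extend $c$ by zero and normalize it so that $\norm{c}_{L^1}\leq1$. Fix $\eta>0$.
We will construct a function $F\neq0$, the Fourier transform of an element of $L^2(0,43\eta)$, such that
\begin{equation}\label{goal}
|F(\zeta)|\leq|\hat c(\zeta)|+|e^{iP\zeta}|,\qquad\zeta\in\HH.
\end{equation}

\begin{enumerate}[1),wide]
\item \emph{A lower bound for $\hat c$.}
The function $\hat c$ is entire, $|\hat c|\leq1$ on $\HH$, and $\inf\supp c=0$.
So it has no singular inner factor and no exponential factor. That is, $\hat c=BO$, where $O$ is outer and $B$ is a Blaschke product with zeros $\zeta_k=x_k+iy_k$, repeated according to multiplicity.

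Let $\Pi=\Pi_\mu$, where $\mu$ is the sum of $\sum_k2y_k\delta_{\zeta_k}$ and of the measure $-\pi^{-1}\log|\hat c(t)|\,dt$ on $\R$. Then
\[
y\,\Pi(\zeta)=\sum_k\frac{2yy_k}{|\zeta-\bar\zeta_k|^2}-\log|O(\zeta)|,
\]
and $\Pi(i)<+\infty$ by the Blaschke condition.
Set $\Omega=\{\zeta\in\HH\mid\Pi(\zeta)>\eta\}$. Write $B=B_1B_2$, where $B_1$ collects the zeros with $\Pi(\zeta_k)\leq4\eta$.

Let $\zeta\in\HH\setminus\Omega$ and let $\zeta_k$ be a zero of $B_2$.
Lemma \ref{potential} (i) gives $|\zeta-\zeta_k|>y_k$, and hence $|\zeta-\bar\zeta_k|\leq3|\zeta-\zeta_k|$. Therefore
\[
\log\frac{|\zeta-\bar\zeta_k|}{|\zeta-\zeta_k|}
=\frac12\log\Big(1+\frac{4yy_k}{|\zeta-\zeta_k|^2}\Big)
\leq9\,\frac{2yy_k}{|\zeta-\bar\zeta_k|^2}.
\]
Summing over these zeros gives $-\log|B_2O|\leq9y\Pi\leq9\eta y$. Thus
\begin{equation}\label{off}
|\hat c|\geq|B_1|\,e^{-9\eta y}\qquad\text{on }\HH\setminus\Omega.
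\end{equation}

\item \emph{A function of small type divisible by $B_1$.}
We use an inequality of Bernstein type for model spaces, in the spirit of \cite{Dya91}.
Let $b$ be a finite subproduct of $B_1$. By Lemma \ref{potential} (ii), for real $x$,
\[
-i\frac{b'(x)}{b(x)}=\sum_{\zeta_k\text{ zero of }b}\frac{2y_k}{|x-\bar\zeta_k|^2}\leq16\eta.
\]
Let $\hat\varphi\in H^2\ominus bH^2$. Then $\hat\varphi=b\,\overline{\hat\gamma}$ on $\R$ for some $\hat\gamma\in H^2$, and both $\hat\varphi$ and $\hat\gamma$ are rational.
Computing $\int_\R-i\hat\varphi'\,\overline{\hat\varphi}$ with Plancherel's formula, we obtain
\[
\int_0^\infty t|\varphi|^2dt+\int_0^\infty t|\gamma|^2dt
=\frac1{2\pi}\int_\R-i\frac{b'}{b}|\hat\varphi|^2dx
\leq16\eta\int_0^\infty|\varphi|^2dt.
\]
In particular, $\int_{32\eta}^\infty|\varphi|^2\leq\int_0^{32\eta}|\varphi|^2$.

As $b$ varies, these functions $\varphi$ form a linear space. By the last inequality, their restrictions are not dense in $L^2(0,33\eta)$.
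Choose a nonzero $f_1\in L^2(0,33\eta)$ orthogonal to all of them, with $\norm{f_1}_{L^1}\leq1$.
Then $F_1=\hat f_1$ belongs to $bH^2$ for every $b$. Hence
\begin{equation}\label{F1}
|F_1|\leq|B_1|\qquad\text{on }\HH.
\end{equation}

\item \emph{A function of small type that is small on $\Omega$.}
Let
\[
\omega(x)=\sup_{\zeta'\in\Omega}\big(y'-|x-x'|\big)_+,
\]
with $\omega=0$ if $\Omega$ is empty.
If $0<y<\omega(x)$, there is $\zeta'\in\Omega$ with $|\zeta-\zeta'|\leq2y'$. Lemma \ref{potential} (i) then gives $\Pi(\zeta)>\eta/9$.
By Lemma \ref{potential} (iii), the function $(1+|\zeta|^2)^{-1}$ is integrable under the graph of $\omega$. In particular $\omega\not\equiv+\infty$.

As a supremum of $1$-Lipschitz functions, $\omega$ is therefore finite and $1$-Lipschitz. Under its graph we have $1+|\zeta|^2\leq C(1+x^2)$, and so $\int_\R\omega(x)(1+x^2)^{-1}dx<+\infty$.

Theorem \ref{BM} provides a nonzero $f_2\in L^2(0,\eta)$ such that $F_2=\hat f_2$ satisfies $|F_2|\leq e^{-2\pi P\omega}$ on $\R$.
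Then $|F_2|\leq1$ on $\HH$. For $\zeta\in\Omega$, we have $\omega(x+t)\geq y-|t|$, and the Poisson inequality gives
\begin{equation}\label{F2}
\log|F_2(\zeta)|\leq-2P\int_{-y}^{y}\frac{y\,(y-|t|)}{t^2+y^2}\,dt\leq-Py.
\end{equation}

\item \emph{Conclusion.}
Set $F=F_1F_2e^{9i\eta\zeta}$. It satisfies \eqref{goal} outside $\Omega$ by \eqref{off} and \eqref{F1}, and on $\Omega$ by \eqref{F2}.
By Theorem \ref{Wolff},
\[
F^4=\hat c\,(FG_1)+e^{iP\zeta}(FG_2),\qquad FG_1,\ FG_2\in H^2.
\]
Write $F^4=\hat f$ and $FG_1=\hat z$. Then $f$ is a nonzero element of $L^2(0,172\eta)$, $z\in L^2(0,+\infty)$, and $f=c*z$ on $(0,P)$.
Since $c$ is real, we can replace $f$ and $z$ by their real parts or by their imaginary parts, keeping $f\neq0$.
It remains to take $\eta=\epsilon/172$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
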